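\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nmin}{\underline{N}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Lipschitz Stability of Dual Solutions for\\ Entropy Regularized Transport Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
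The $\eps$-scaling technique for entropic optimal transport relies on the dual solution moving little when the regularization decreases from $\eps_1$ to $\eps_2$. For marginals on at most $N$ points whose masses are multiples of $1/M$, Schmitzer bounded this movement by $\eps_1N(4\log N+24\log M)$, uniformly in the cost.
We prove the Lipschitz bound $(\eps_1-\eps_2)\,[(n-1)\log(2+\frac{M-2}{n-1})+\log n]$, where $n$ is the size of the smaller support. Its order is optimal, and so is its leading constant as $M/n\to\infty$. For the assignment problem the best Lipschitz constant lies between $(N-2)\log2$ and $(N-1)\log3$.
We then remove the assumption on the masses. For every pair of marginals, we determine the best cost-independent Lipschitz constant by a combinatorial formula, up to an additive $O(N)$ and an explicit term that depends on the reference measure. For random marginals the constant has order $N\log N$.
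\end{abstract}

\section{Introduction}

\subsection{Motivation and Related Work}

\paragraph{Entropy Regularization and $\eps$-Scaling}
Adding an entropy term with weight $\eps$ turns discrete optimal transport into a matrix scaling problem \cite{Sinkhorn,Cuturi}. Small values of $\eps$ are usually reached in stages, each of which starts from the dual variables of the previous one \cite{KY,Schmitzer}. One would therefore like to know how far the optimal dual variables $(\alpha_\eps,\beta_\eps)$ move between two stages. As the ratio of cost to regularization becomes arbitrarily large, the answer should not depend on the cost.

\paragraph{Stability of Dual Solutions}
Cominetti and San Mart\'in \cite{CSM} described the dual trajectory asymptotically as $\eps\to0$, with cost-dependent constants. The closest work to ours is the stability theorem of Schmitzer \cite[Section 4.3]{Schmitzer}. Write $\osc v=\max v-\min v$. If both marginals have at most $N$ atoms and all masses are multiples of $1/M$, that theorem gives
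\begin{equation}\label{eq:old}
\osc(\alpha_{\eps_1}-\alpha_{\eps_2}),\ \osc(\beta_{\eps_1}-\beta_{\eps_2})\ \le\ \eps_1\,N\,(4\log N+24\log M)
\end{equation}
for all finite costs and all $\eps_1>\eps_2>0$. We know of no later improvement of \eqref{eq:old} for general costs. Related results concern other quantities or settings: explicit rates for the primal objective \cite{Weed}, qualitative convergence of potentials on Polish spaces \cite{NW}, their regularity in $\eps$ for semi-discrete transport with a regular source \cite{Delalande}, and asymptotic rates for unbalanced transport \cite{NPT}. Convergence of the Sinkhorn algorithm with decreasing regularization is studied in \cite{Chen,Chizat,LB}.

\paragraph{Matrix Scaling and Least Squares}
The size of scaling factors is estimated in \cite{KLRS,ALOW,Wang}. These estimates involve the range of the kernel entries and the arithmetic of the marginals, which enters \cite{Wang} through the smallest non-zero difference of subset sums. The derivative of the dual trajectory solves a weighted least squares problem \cite{CSM,NPT}. The solution operators of such problems are bounded independently of the weights \cite{Stewart,Vavasis}. This does not suffice here, because the data are the logarithms of the entries of the coupling, which are unbounded.

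\paragraph{Limitations of the Known Estimate}
The right-hand side of \eqref{eq:old} does not vanish as $\eps_2\to\eps_1$. It grows linearly with the larger of the two supports, and no matching lower bound accompanies it. It also gives no information for marginals with irrational masses.

\subsection{Contribution and Outline}
Section~\ref{sec:background} sets up the problem. The results are as follows.
\begin{itemize}
\item \emph{Section~\ref{sec:atomic}:} Under the hypotheses of \eqref{eq:old}, the dual solutions are Lipschitz in $\eps$ with a constant of order $n\log(2M/n)$, where $n$ is the size of the smaller support. We give a matching lower bound (Theorem~\ref{thm:atomic}).
\item \emph{Section~\ref{sec:general}:} A cost-independent Lipschitz constant exists for all marginals. We bound it from both sides by the same expression in their subset sums (Theorem~\ref{thm:general}).
\item \emph{Section~\ref{sec:cuts}:} We reduce the upper bounds to entropy inequalities across the level cuts of an electrical potential.
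\item \emph{Section~\ref{sec:application}:} We deduce a rate of convergence as $\eps\to0$ and a sharper analysis of one $\eps$-scaling step.
\end{itemize}
The proofs of the two theorems are completed in Appendix~\ref{sec:proofs}.

\subsection{Notation and Preliminaries}
The sets $X$ and $Y$ are finite, with $m=|X|\ge2$ and $n=|Y|\ge2$. We put $N=\max\{m,n\}$, $\Nmin=\min\{m,n\}$ and $Z=X\sqcup Y$. The marginals $\mu\in\R^X$ and $\nu\in\R^Y$ are strictly positive probability vectors, and $\Pi(\mu,\nu)$ is the set of their couplings. For a vector $v$ and an index set $A$ we write $v(A)=\sum_{i\in A}v(i)$. Products, quotients, $\exp$ and $\log$ of vectors are taken entrywise, and $0\log0=0$. We write $(a\oplus b)(x,y)=a(x)+b(y)$ and $(a\otimes b)(x,y)=a(x)b(y)$. The divergence $\KL(\pi|\sigma)=\sum(\pi\log\frac\pi\sigma-\pi+\sigma)$ has non-negative summands. We will use the log-sum inequality
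\begin{equation}\label{eq:logsum}
\sum_ip_i\log\frac{p_i}{\sigma_i}\ \ge\ \Big(\sum_ip_i\Big)\log\frac{\sum_ip_i}{\sum_i\sigma_i}\qquad(p_i\ge0,\ \sigma_i>0).
\end{equation}

\section{Entropic Optimal Transport and the Dual Trajectory}\label{sec:background}

For $c\in\R^{X\times Y}$ and $\eps>0$, let $(\alpha_\eps,\beta_\eps)$ maximize
\[
J_\eps(\alpha,\beta)=\langle\alpha,\mu\rangle+\langle\beta,\nu\rangle-\eps\sum_{x,y}e^{(\alpha(x)+\beta(y)-c(x,y))/\eps}\mu(x)\nu(y).
\]
Set $f_\eps=\alpha_\eps+\eps\log\mu$ and $g_\eps=\beta_\eps+\eps\log\nu$. These are the dual solutions when the counting measure replaces $\mu\otimes\nu$ as reference measure. Optimality means that
\begin{equation}\label{eq:pd}
\pi_\eps=\exp\big((f_\eps\oplus g_\eps-c)/\eps\big)\in\Pi(\mu,\nu).
\end{equation}
By Sinkhorn's theorem \cite{Sinkhorn}, a solution exists and is unique up to adding a constant to $\alpha_\eps$ and subtracting it from $\beta_\eps$. We normalize by $\beta_\eps(y_0)=0$ for a fixed $y_0\in Y$. For every positive product measure $\sigma$, the coupling $\pi_\eps$ minimizes $\langle c,\pi\rangle+\eps\KL(\pi|\sigma)$ over $\Pi(\mu,\nu)$, since \eqref{eq:pd} is the first order condition of this convex problem.

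\begin{definition}[Stability Constants]
Let
\[
L_\beta(\mu,\nu)=\sup\Big\{\frac{\osc(\beta_{\eps_1}-\beta_{\eps_2})}{\eps_1-\eps_2}\ :\ c\in\R^{X\times Y},\ \eps_1>\eps_2>0\Big\},
\]
and define $L_\alpha$ and $L_g$ in the same way.
\end{definition}
Since $\osc$ is a seminorm, the two reference measures are related by
\begin{equation}\label{eq:reference}
L_g-\osc\log\nu\ \le\ L_\beta\ \le\ L_g+\osc\log\nu .
\end{equation}

\begin{definition}[Additive Fit]
A pair $(a,b)$ is an \emph{additive fit} of a strictly positive matrix $P$ if all row and column sums of the matrix with entries $P(x,y)\,[\log P(x,y)-a(x)-b(y)]$ vanish.
\end{definition}
These are the normal equations for approximating $\log P$ by $a\oplus b$ in least squares with weights $P$. The next lemma is the differential equation of \cite{CSM} in our notation. Dots denote derivatives in $\eps$.

\begin{lemma}[Derivative of the Dual Trajectory]\label{lem:derivative}
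The map $\eps\mapsto(f_\eps,g_\eps)$ is smooth, and $(\dot f_\eps,\dot g_\eps)$ is an additive fit of $\pi_\eps$. Moreover, $\osc\dot\alpha_\eps\le\osc\dot g_\eps+\log n$.
\end{lemma}
\begin{proof}
The Hessian of $J_\eps$ is negative definite on $\{\beta(y_0)=0\}$, so the implicit function theorem gives smoothness. Differentiating \eqref{eq:pd} yields $\eps\dot\pi_\eps=\pi_\eps\,(\dot f_\eps\oplus\dot g_\eps-\log\pi_\eps)$ entrywise, and $\dot\pi_\eps$ has zero marginals. With the probability vector $p=\pi_\eps(x,\cdot)/\mu(x)$, the equation for row $x$ reads
\[
\dot\alpha_\eps(x)=\sum_yp(y)\,[\log p(y)-\dot g_\eps(y)].
\]
This lies between $-\log n-\max\dot g_\eps$ and $-\min\dot g_\eps$.
\end{proof}
By integration, a bound on $\osc\dot g_\eps$ that holds for all $c$ and $\eps$ is a bound on $L_g$. The same applies to $\alpha$ and $\beta$.

\section{Stability of Dual Solutions}

\subsection{Atomic Marginals}\label{sec:atomic}
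We begin in the setting of \cite{Schmitzer}.

\begin{assumption}[Atomic Mass]\label{asp:atomic}
All entries of $M\mu$ and $M\nu$ are integers, for some positive integer $M$.
\end{assumption}
This forces $M\ge N$. Let $\overline{\log}$ be the piecewise linear function that agrees with $\log$ at the positive integers. It satisfies $\log-\frac18\le\overline{\log}\le\log$ on $[1,\infty)$.

\begin{theorem}[Sharp Lipschitz Stability]\label{thm:atomic}
Let $\gamma=\frac{M-2}{n-1}$.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{asp:atomic}, for every $c\in\R^{X\times Y}$ and all $\eps_1>\eps_2>0$,
\begin{align*}
\osc(g_{\eps_1}-g_{\eps_2})&\le(\eps_1-\eps_2)\,(n-1)\log(2+\gamma),\\
\osc(\beta_{\eps_1}-\beta_{\eps_2})&\le(\eps_1-\eps_2)\,\big[(n-1)\log(2+\gamma)+\log2\big],\\
\osc(\alpha_{\eps_1}-\alpha_{\eps_2})&\le(\eps_1-\eps_2)\,\big[(n-1)\log(2+\gamma)+\log n\big].
\end{align*}
\item For all integers $2\le n\le m\le M$ there are marginals satisfying Assumption~\ref{asp:atomic} and a cost with values in $\{0,1\}$ such that
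\[
\sup_{\eps_1>\eps_2>0}\frac{\osc(\beta_{\eps_1}-\beta_{\eps_2})}{\eps_1}\ \ge\ (n-1)\,\overline{\log}(1+\gamma).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Assignment Problem]\label{cor:assignment}
If $\mu$ and $\nu$ are uniform on $N$ points each, then
\[
(N-2)\log2\ \le\ L_\alpha=L_\beta\ \le\ (N-1)\log3 .
\]
\end{corollary}
\begin{proof}
For $m=n=M=N$, Assumption~\ref{asp:atomic} admits only the uniform marginals. Then $L_\alpha=L_\beta=L_g$ by symmetry and \eqref{eq:reference}. Finally, $\gamma=\frac{N-2}{N-1}<1$ and $\overline{\log}(1+\gamma)=\gamma\log2$.
\end{proof}

\begin{remark}[Relation to \cite{Schmitzer}]
Exchanging $X$ and $Y$ if necessary, we may apply (i) with $n=\Nmin$. All three constants are at most $n\log M$, so (i) is stronger than \eqref{eq:old} for every choice of the parameters. For the assignment problem it replaces $28\,\eps_1N\log N$ by $(\eps_1-\eps_2)(N-1)\log3$. The denominator in (ii) is $\eps_1$, so the lower bound also applies to estimates of the weaker form \eqref{eq:old}. The ratio of the upper and lower constants is always bounded, except when $n=M=2$. It tends to $1$ as $M/n\to\infty$, uniformly in $n$.
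\end{remark}

\subsection{Arbitrary Marginals}\label{sec:general}
We now drop Assumption~\ref{asp:atomic}.

\begin{definition}[Alternating Chains]
The \emph{excess} of $W\subset Z$ is $d(W)=\nu(W\cap Y)-\mu(W\cap X)$. An \emph{alternating chain} is a sequence $W_1\subset\dots\subset W_{2k}\subset Z$ with $d(W_{2i-1})>0>d(W_{2i})$ for $i=1,\dots,k$. We set
\[
\Lambda(\mu,\nu)=\max\ \sum_{i=1}^k\log\frac{d(W_{2i-1})}{|d(W_{2i})|},
\]
where the maximum is over all alternating chains, including the empty one with value $0$.
\end{definition}
There are finitely many alternating chains, so $\Lambda$ is finite.

\begin{theorem}[Stability Constant of Given Marginals]\label{thm:general}
For all $\mu$ and $\nu$,
\[
\Lambda(\mu,\nu)-\log n\ \le\ L_g(\mu,\nu)\ \le\ \Lambda(\mu,\nu)+\eta,\qquad
\eta=\min\Big\{m+n,\ 15\,\Nmin\log\frac{2N}{\Nmin}\Big\}.
\]
\end{theorem}
The corresponding bounds for $L_\beta$ follow from \eqref{eq:reference}, and those for $L_\alpha$ by exchanging $X$ and $Y$.

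\begin{example}
Let $\mu=(\frac12+\delta,\frac12-\delta)$ and $\nu=(\frac12,\frac12)$. Then $\Lambda=\log\frac1{2\delta}$ for $0<\delta<\frac12$, whereas $\Lambda=0$ for $\delta=0$. Hence there is no bound in terms of $N$ alone, in agreement with the discussion in \cite{Schmitzer}. Here the instability comes from two subset sums that are close but not equal.
\end{example}

\begin{corollary}[Three Classes of Marginals]\label{cor:classes}\hfill
\begin{enumerate}[(i)]
\item If $|d(W)|\ge\Delta>0$ whenever $d(W)\ne0$, then $L_g\le\Nmin\log\big(1+\frac1{\Nmin\Delta}\big)+\eta$.
\item Suppose that $\max\mu\le\kappa/m$ and $\max\nu\le\kappa/n$. If $\Nmin$ exceeds a constant depending only on $\kappa$, then
\[
\frac{\Nmin}{20\kappa}\log\frac{2N}{\Nmin}\ \le\ \frac\Lambda2\ \le\ L_g\ \le\ (1+150\kappa)\,\Lambda .
\]
\item Let $m=n=N$, and let $\mu$ and $\nu$ be independent and uniformly distributed on the probability simplex. With probability tending to one as $N\to\infty$, each of $L_\alpha$, $L_\beta$ and $L_g$ lies between $\frac1{50}N\log N$ and $3N\log N$.
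\end{enumerate}
\end{corollary}
By (ii), for marginals with bounded densities $\Lambda$ determines $L_g$ up to a constant factor, and $L_g$ grows at least linearly in $\Nmin$ for every such pair. In (iii), Assumption~\ref{asp:atomic} fails almost surely.

\subsection{Cut Inequalities and Extremal Couplings}\label{sec:cuts}

\begin{remark}[Proof Strategy]
The proof of \eqref{eq:old} compares two couplings along paths of large entries and treats the links between the resulting components separately. We instead estimate the derivative at a single coupling. Regard its entries as conductances of an electrical network (see \cite{DS} for background). A difference of two entries of $\dot g_\eps$ is then the pairing of $\log\pi_\eps$ with a unit current, which we decompose along the level sets of the voltage. At each level the current crosses entries of two orientations, whose logarithms have opposite signs. The masses of these two groups differ by an excess $d(W)$, which does not depend on the cost. This makes the large logarithms cancel. Integrality of the excess is also the way in which \cite{Schmitzer} uses Assumption~\ref{asp:atomic}.
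\end{remark}

Let $P\in\R^{X\times Y}$ be strictly positive. For $W\subset Z$ put
\[
F(W)=(X\setminus W)\times(Y\cap W),\qquad B(W)=(X\cap W)\times(Y\setminus W),
\]
and $d_P(W)=P(F(W))-P(B(W))$. This is the total of the column sums of $P$ in $W$ minus the total of its row sums in $W$. In particular, $d_P=d$ for $P\in\Pi(\mu,\nu)$. We say that a strictly positive matrix $\sigma$ satisfies the \emph{cut inequality} at $W$ if
\begin{equation}\label{eq:cut}
\sum_{F(W)}P\log\frac P\sigma\ \le\ \sum_{B(W)}P\log\frac P\sigma .
\end{equation}

\begin{lemma}[Reduction to Cuts]\label{lem:reduction}
Let $(a,b)$ be an additive fit of $P$, and let $y^+\ne y^-$ be points of $Y$. There is an enumeration $z_1,\dots,z_{|Z|}$ of $Z$ with $z_1=y^+$, $z_2\in X$ and $z_{|Z|}=y^-$ that has the following property. If $U\in\R^X$ and $V\in\R^Y$ are strictly positive and $\sigma=U\otimes V$ satisfies \eqref{eq:cut} at $Z_\ell=\{z_1,\dots,z_\ell\}$ for all $1\le\ell<|Z|$, then
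\[
b(y^+)-b(y^-)\le\log\frac{V(y^+)}{V(y^-)} .
\]
\end{lemma}
\begin{proof}
The complete bipartite graph on $Z$ with weights $P$ is connected, so the range of its Laplacian consists of all vectors with sum zero. Hence there is $\varphi\in\R^Z$ such that the current $I(x,y)=P(x,y)\,[\varphi(y)-\varphi(x)]$ satisfies
\begin{equation}\label{eq:current}
\sum_yI(x,y)=0\quad(x\in X),\qquad\sum_xI(x,y)=1_{y=y^+}-1_{y=y^-}\quad(y\in Y).
\end{equation}
At every vertex other than $y^+$, the value of $\varphi$ is at most the weighted mean over its neighbours. By connectedness $\varphi$ is maximal at $y^+$, and in the same way it is minimal at $y^-$. Also $\varphi(y)\le\max_X\varphi$ for $y\ne y^+$. We can therefore enumerate $Z$ so that $\varphi(z_\ell)$ is non-increasing and $z_1$, $z_2$, $z_{|Z|}$ are as required.

The definition of an additive fit gives $\langle I,\log P-a\oplus b\rangle=0$. By \eqref{eq:current}, $\langle I,a\oplus b\rangle=b(y^+)-b(y^-)$ and $\langle I,\log\sigma\rangle=\log(V(y^+)/V(y^-))$. Inserting
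\[
\varphi(y)-\varphi(x)=\sum_{\ell<|Z|}[\varphi(z_\ell)-\varphi(z_{\ell+1})]\,[1_{y\in Z_\ell}-1_{x\in Z_\ell}]
\]
into $\langle I,\log(P/\sigma)\rangle$, we obtain
\[
b(y^+)-b(y^-)-\log\frac{V(y^+)}{V(y^-)}
=\sum_{\ell<|Z|}[\varphi(z_\ell)-\varphi(z_{\ell+1})]\Big(\sum_{F(Z_\ell)}P\log\frac P\sigma-\sum_{B(Z_\ell)}P\log\frac P\sigma\Big).
\]
Every term on the right is non-positive.
\end{proof}

The enumeration depends on $P$ in a way that we do not control. We will therefore construct $U$ and $V$ for an arbitrary enumeration, using the following criteria.

\begin{lemma}[Criteria for the Cut Inequality]\label{lem:criteria}
Let $W\subset Z$, and abbreviate $F=F(W)$, $B=B(W)$, $d=d_P(W)$. Each of the following conditions implies \eqref{eq:cut}.
\begin{enumerate}[(i)]
\item All entries of $P$ are at most $1$, $d$ is an integer, $\sigma\ge1$ on $F$, and $\sigma(B)\le\max\{1,-d\}$.
\item There is $w>0$ such that $\sigma\ge2w$ on $F$, $\sigma(B)\le w$, and either $0\le d\le w$ or $d\le-w$.
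\end{enumerate}
\end{lemma}
\begin{proof}
Let $p=P(F)$ and $q=P(B)$, so that $p=q+d$. Denote the left and right sides of \eqref{eq:cut} by $\Sigma_F$ and $\Sigma_B$. By \eqref{eq:logsum}, $\Sigma_B\ge q\log(q/S)$ for every positive $S\ge\sigma(B)$. This remains true if $B$ is empty.

(i) We have $\Sigma_F\le\sum_FP\log P\le0$. If $q\ge\max\{1,-d\}$, then $\Sigma_B\ge0$ and we are done. As $q\ge-d$ always holds, the remaining case is $q<1$. Then $d\ge0$ by integrality, so $\Sigma_B\ge q\log q$. The convex function $\xi\mapsto\sum_F\xi\log\xi$ attains its maximum over the polytope $\{\xi\in[0,1]^F:\xi(F)=d+q\}$ at a vertex. A vertex has at most one coordinate outside $\{0,1\}$. Since $d$ is an integer, there is none if $q=0$, and otherwise there is one, equal to $q$. Hence $\Sigma_F\le q\log q$.

(ii) We have $\Sigma_B\ge q\log(q/w)$. Since $P\le p$ on $F$, also $\Sigma_F\le p\log(p/(2w))$. If $0\le d\le w$, then \eqref{eq:logsum} gives
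\[
(q+d)\log\frac{q+d}{2w}\le q\log\frac qw+d\log\frac dw\le q\log\frac qw .
\]
If $d\le-w$, then $q\ge w$ and $q\ge p$, so $p\log\frac p{2w}\le p\log\frac qw\le q\log\frac qw$.
\end{proof}

The lower bounds come from couplings that have product form on their support.

\begin{lemma}[Realization by a Cost Function]\label{lem:realization}
Let $\pi^0\in\Pi(\mu,\nu)$ have support $E$. Suppose that the bipartite graph $(Z,E)$ is connected and that $\log\pi^0=a\oplus b$ on $E$. Let $c=0$ on $E$ and $c=1$ on its complement $E^c$. Then, as $\eps\to0$,
\[
\frac{\osc(g_\eps-g_{\eps^2})}\eps\to\osc b,\qquad\frac{\osc(\beta_\eps-\beta_{\eps^2})}\eps\to\osc(b-\log\nu).
\]
In particular, $L_g\ge\osc b$.
\end{lemma}
\begin{proof}
Let $\sigma=\exp(a\oplus b)$ on all of $X\times Y$. Comparing $\pi_\eps$ with $\pi^0$ in the primal problem gives
\[
\pi_\eps(E^c)/\eps+\KL(\pi_\eps|\sigma)\le\KL(\pi^0|\sigma)=\sigma(E^c).
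\]
Thus $\pi_\eps\to0$ on $E^c$, and the contribution of $E^c$ to $\KL(\pi_\eps|\sigma)$ tends to $\sigma(E^c)$. The contribution of $E$ must then tend to zero, so $\pi_\eps\to\sigma$ on $E$. By \eqref{eq:pd}, $(f_\eps\oplus g_\eps)/\eps\to a\oplus b$ on $E$. Alternating sums along paths in $E$ show that $\osc(g_\eps/\eps-b)\to0$. Both limits follow, since $\beta_\eps/\eps=g_\eps/\eps-\log\nu$.
\end{proof}

\section{Application to $\eps$-Scaling}\label{sec:application}
In this section the marginals are arbitrary, and $L_\beta$ may be replaced by any of the upper bounds above. First we obtain a cost-independent rate for the convergence established in \cite{CSM}.

\begin{corollary}[Vanishing Regularization]
As $\eps\to0$, the pair $(\alpha_\eps,\beta_\eps)$ converges to a dual solution $(\alpha_0,\beta_0)$ of the unregularized problem, and $\osc(\beta_\eps-\beta_0)\le L_\beta\,\eps$ for all $\eps>0$.
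\end{corollary}
\begin{proof}
Since $\beta_\eps(y_0)=0$ and $L_\beta<\infty$, the family $\beta_\eps$ is Cauchy, and its limit satisfies the estimate. Moreover,
\[
\alpha_\eps(x)=-\eps\log\sum_y\nu(y)e^{(\beta_\eps(y)-c(x,y))/\eps}\ \to\ \min_y\,[c(x,y)-\beta_0(y)]=:\alpha_0(x).
\]
So $\alpha_0\oplus\beta_0\le c$. By \eqref{eq:pd}, equality holds on the support of any cluster point of $\pi_\eps$, which proves optimality.
\end{proof}

Next consider the asymmetric Sinkhorn algorithm of \cite[Section 4.2]{Schmitzer} at regularization $\eps_2$, started from the solution for $\eps_1>\eps_2$. With the kernel $K(x,y)=e^{-c(x,y)/\eps_2}\mu(x)\nu(y)$ and $v^{(0)}=\exp(\beta_{\eps_1}/\eps_2)$, its iterates are
\[
u^{(\ell)}=\frac{\mu}{Kv^{(\ell-1)}},\qquad v^{(\ell)}=\min\Big\{v^{(\ell-1)},\frac{\nu}{K^\top u^{(\ell)}}\Big\}.
\]
Progress is measured by the total mass $q^{(\ell)}$ of $\diag(u^{(\ell)})\,K\diag(v^{(\ell)})$.

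\begin{proposition}[One Stage of $\eps$-Scaling]\label{prop:step}
Let $D=(\eps_1/\eps_2-1)\,L_\beta$. Every entry of $\diag(u^{(1)})\,K\diag(v^{(0)})$ is within a factor $e^{D}$ of the corresponding entry of $\pi_{\eps_2}$. For each $\delta\in(0,1)$ there is $\ell\le1+D/\delta$ with $q^{(\ell)}\ge1-\delta$.
\end{proposition}
\begin{proof}
We follow the monotonicity argument of \cite[Section 4.4]{Schmitzer}. The exact scaling factors $(u^*,v^*)$ of $K$ can be normalized so that $e^{-D}v^{(0)}\le v^*\le v^{(0)}$. Then $e^{-D}u^*\le u^{(1)}\le u^*$, which gives the first claim. By induction, $u^{(\ell)}\le u^*$ and $v^{(\ell)}\ge v^*$ for all $\ell$. The inequality $\log t\ge1-1/t$ yields
\[
\big\langle\mu,\log(u^{(\ell+1)}/u^{(\ell)})\big\rangle\ge1-\big\langle\mu,u^{(\ell)}/u^{(\ell+1)}\big\rangle=1-q^{(\ell)} .
\]
If $q^{(\ell)}<1-\delta$ for $\ell=1,\dots,k$, summation gives $k\delta<\langle\mu,\log(u^*/u^{(1)})\rangle\le D$.
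\end{proof}

\begin{remark}
The corresponding iteration bound in \cite{Schmitzer} is $2+\frac{\eps_1}{\eps_2\delta}\,[N(4\log N+24\log M)+\log M]$. In contrast, $D$ tends to zero with the step size. As in \cite{Schmitzer}, the solution at $\eps_1$ is assumed to be exact, so Proposition~\ref{prop:step} is not a complexity bound for a full run with inexact stages. For results of that kind see \cite{Chen}.
\end{remark}

\section{Conclusion}
The dual solutions of discrete entropic transport are Lipschitz in the regularization parameter, uniformly in the cost, for every pair of marginals. Alternating chains of subset sums describe the best constant up to an explicit additive error. For atomic marginals we found its worst-case order, and its leading constant as $M/n\to\infty$. The exact constant for bounded $M/n$ remains open. For the assignment problem, its growth rate per point lies between $\log2$ and $\log3$.

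\appendix
\section{Additional Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:atomic}}

\paragraph{Upper Bounds}
Fix $c$, $\eps$ and $y^+\ne y^-$. Replace each row $x$ of $\pi_\eps$ by $M\mu(x)$ copies of $\pi_\eps(x,\cdot)/\mu(x)$. The resulting matrix $P$ has $M$ rows, each with sum one, and it has the integer column sums $M\nu$. So its entries are at most $1$ and $d_P$ is integer valued. By Lemma~\ref{lem:derivative}, $P$ has an additive fit with $b=\dot g_\eps$ and with $a=\dot f_\eps(x)-\log\mu(x)$ on each copy of $x$.

Take the enumeration that Lemma~\ref{lem:reduction} provides for $P$. Let $y_1=y^+,y_2,\dots,y_n=y^-$ be the columns in this order, and let $s_k=M\nu(y_k)$. For $1\le k<n$, the rows between $y_k$ and $y_{k+1}$ form \emph{block} $k$, of size $R_k\ge0$. Then $\sum_kR_k=M$, and $R_1\ge1$ because $z_2$ is a row. Put $G_0=0$ and, for $1\le k<n$,
\[
e_k=\sum_{l\le k}(R_l-s_l),\qquad G_k=\max\{1,e_k\},\qquad t_k=R_k+G_{k-1}-G_k .
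\]
We have $R_1-s_1\le G_1\le R_1$, and $G_k\le G_{k-1}+R_k$ for $k\ge2$. Also $G_{n-1}=e_{n-1}=s_n$. Consequently
\begin{equation}\label{eq:t}
t_k\ge0,\qquad t_1\le s_1,\qquad\sum_{k=1}^{n-1}t_k=M-s_n .
\end{equation}
Set $V_n=T_n=1$ and, for $k=n-1,\dots,1$,
\[
V_k=(t_k+1)\,T_{k+1},\qquad T_k=V_k+T_{k+1}=(t_k+2)\,T_{k+1}.
\]
Thus $T_k=\sum_{l\ge k}V_l$ and $V_1\ge\dots\ge V_n$. Let $V(y_k)=V_k$, let $U=1/V_k$ on block $k$, and let $\sigma=U\otimes V$.

We verify condition (i) of Lemma~\ref{lem:criteria}. Each $Z_\ell$ equals a set $W_{k,j}$ with $1\le k<n$ and $0\le j\le R_k$, which consists of $y_1,\dots,y_k$, the blocks $1,\dots,k-1$, and the first $j$ rows of block $k$. On $F(W_{k,j})$ the entries of $\sigma$ have the form $V_i/V_l$ with $i\le k\le l$, so they are at least $1$. Since $-d_P(W_{k,j})=e_k-R_k+j$, it remains to show that
\begin{equation}\label{eq:induction}
S_{k,j}:=\sigma(B(W_{k,j}))\ \le\ G_{k,j}:=\max\{1,\,e_k-R_k+j\}.
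\end{equation}
We use induction on $k$. Let $S=S_{k-1,R_{k-1}}$ if $k\ge2$, and $S=0$ if $k=1$. Then $S$ is $T_k$ times the sum of $U$ over the blocks before $k$, and $S\le G_{k-1}$ by the induction hypothesis. Therefore
\[
S_{k,j}=T_{k+1}\Big(\frac S{T_k}+\frac j{V_k}\Big)=\frac S{t_k+2}+\frac j{t_k+1}\le\frac{G_{k-1}+j}{t_k+1}.
\]
On the other hand, $G_{k,j}\ge G_k-(R_k-j)=G_{k-1}+j-t_k$ and $G_{k,j}\ge1$. Hence $G_{k-1}+j\le G_{k,j}+t_k\le(t_k+1)\,G_{k,j}$, which proves \eqref{eq:induction}.

Lemma~\ref{lem:reduction} now gives
\begin{equation}\label{eq:product}
\exp\big(\dot g_\eps(y^+)-\dot g_\eps(y^-)\big)\le\frac{V_1}{V_n}=(t_1+1)\prod_{k=2}^{n-1}(t_k+2).
\end{equation}
By \eqref{eq:t} and $s_n\ge1$, these $n-1$ factors have sum at most $M+2(n-2)=(n-1)(2+\gamma)$. By the inequality of arithmetic and geometric means, their product is at most $(2+\gamma)^{n-1}$.

Since $\dot\beta_\eps=\dot g_\eps-\log\nu$ and $t_1+1\le2s_1$, inequality \eqref{eq:product} also gives
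\[
\exp\big(\dot\beta_\eps(y^+)-\dot\beta_\eps(y^-)\big)\le\frac{t_1+1}{s_1}\,s_n\prod_{k=2}^{n-1}(t_k+2)\le2\,(2+\gamma)^{n-1}.
\]
Here we used that the $n-1$ numbers $s_n,t_2+2,\dots,t_{n-1}+2$ again have sum at most $M+2(n-2)$. As $y^+$ and $y^-$ were arbitrary, we have bounded $\osc\dot g_\eps$ and $\osc\dot\beta_\eps$. Lemma~\ref{lem:derivative} then bounds $\osc\dot\alpha_\eps$, and integration over $[\eps_2,\eps_1]$ proves (i).

\paragraph{Lower Bound}
We adapt the familiar Hessenberg pattern, whose scaling factors are exponentially large, to the given parameters. (Another family with exponentially large scaling factors appears in \cite[Proposition 1.2]{He}.)

Choose positive integers $h_2\ge\dots\ge h_n$ that differ by at most one and have sum $M+n-3=(n-1)(1+\gamma)$. Then $\sum_k\log h_k=(n-1)\,\overline{\log}(1+\gamma)$. The sum of the $h_k$ is at least $2(n-1)-1$, so $h_k\ge2$ for $k<n$. Put $s_1=1$, $s_k=h_k-1$ for $1<k<n$, and $s_n=h_n$. These positive integers add up to $M$. Let $Y=\{1,\dots,n\}$ and $\nu=s/M$. Define
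\[
V_n=T_n=1,\qquad V_k=s_kT_{k+1},\qquad T_k=V_k+T_{k+1}=(s_k+1)\,T_{k+1}\quad(k<n).
\]
A \emph{row of type $k$} has entries $V_j/T_k$ for $j\ge k$ and $0$ for $j<k$, so its sum is one. Take $s_1+1$ rows of type $1$, then $s_k$ rows of type $k$ for $1<k<n$, and $s_n-1$ rows of type $n$. These are $M$ rows in total.

By induction on $k<n$, the rows of type at most $k$ place mass $s_k+1$ in the columns $j\ge k$. Indeed, the fraction $V_k/T_k=s_k/(s_k+1)$ of this mass lies in column $k$, and mass $1$ lies beyond it. Hence the column sums are $s_1,\dots,s_n$. There are at most $n$ types, so by adding together rows of equal type we can reduce the number of rows to $m$. Division by $M$ gives a coupling $\pi^0$ whose marginals satisfy Assumption~\ref{asp:atomic}.

The support of $\pi^0$ is connected, since rows of type $1$ have no zeros. On the support, $\log\pi^0=a\oplus b$ for a suitable $a$ and $b=\log V$. Finally,
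\[
\osc(b-\log\nu)\ge\log\frac{V_1s_n}{V_ns_1}=\log(T_2s_n)=\sum_{k=2}^n\log h_k .
\]
Lemma~\ref{lem:realization} gives (ii).\qed

\subsection{Proof of Theorem~\ref{thm:general}}

\paragraph{Upper Bound}
Fix $c$, $\eps$ and $y^+\ne y^-$. Take the enumeration of Lemma~\ref{lem:reduction} for $P=\pi_\eps$ and write $d_\ell=d(Z_\ell)$. We build $U$ and $V$ from a scale that follows the excess and a height function that accounts for the number of entries in a cut.

\emph{The scale.} Put $w_0=d_1=\nu(y^+)>0$ and, for $1\le\ell<|Z|$,
\[
w_\ell=\begin{cases}\max\{w_{\ell-1},d_\ell\}&\text{if }d_\ell\ge0,\\ \min\{w_{\ell-1},-d_\ell\}&\text{if }d_\ell<0.\end{cases}
\]
Then $w_\ell>0$, and either $0\le d_\ell\le w_\ell$ or $d_\ell\le-w_\ell$. Write $\log w_\ell=u_\ell+v_\ell$, where
\[
v_\ell=\sum_{i=1}^{\ell}\min\{0,\log(w_i/w_{i-1})\}.
\]
The sequence $u$ is non-decreasing, $v$ is non-increasing, and $v_0=0$.

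Call $\ell$ an ascent if $w_\ell>w_{\ell-1}$ and a descent if $w_\ell<w_{\ell-1}$. Divide the descents into maximal groups that are not separated by an ascent. For one group, let $\ell'$ be its last descent, and let $\ell$ be the last ascent before the group, or $\ell=1$ if there is none. Then $w_\ell=d_\ell>0$ and $w_{\ell'}=-d_{\ell'}>0$, and the group contributes $\log(d_\ell/|d_{\ell'}|)$ to $-v_{|Z|-1}$. The sets $Z_\ell,Z_{\ell'}$ of the successive groups form an alternating chain. Therefore
\begin{equation}\label{eq:descent}
-v_{|Z|-1}\le\Lambda .
\end{equation}

\emph{The height function.} We claim that there is $H\in\R^Z$ with $H(y^-)-H(y^+)\le\eta$ such that, for all $1\le\ell<|Z|$,
\begin{equation}\label{eq:height}
H(x)-H(y)\ge1\ \text{ for }(x,y)\in F(Z_\ell),\qquad\sum_{(x,y)\in B(Z_\ell)}e^{H(x)-H(y)}\le1 .
\end{equation}
One choice is $H(z_j)=j$. At most $r$ pairs $i\le\ell<j$ have $j-i=r$, and $\sum_{r\ge1}re^{-r}=e/(e-1)^2<1$. So \eqref{eq:height} holds, with $H(y^-)-H(y^+)<m+n$.

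For a second choice, divide the enumeration into maximal runs of consecutive points from the same set, $X$ or $Y$. Let their lengths be $k_1,\dots,k_\rho$, where $\rho\le2\Nmin+1\le3\Nmin$. Let $H$ be constant on each run and increase by $1+\log(k_ik_{i+1})$ from run $i$ to run $i+1$. The first condition in \eqref{eq:height} is clear. For the second, suppose that $B(Z_\ell)$ is non-empty, and let $i_0$ be the last run that meets $X\cap Z_\ell$. Every pair in $B(Z_\ell)$ joins runs $i\le i_0<j$. All pairs joining these two runs contribute together at most $k_ik_j\cdot e^{-(j-i)}/(k_ik_j)$. The sum is thus again at most $\sum_rre^{-r}<1$. By concavity of the logarithm,
\[
H(y^-)-H(y^+)\le\sum_{i=1}^\rho(1+2\log k_i)\le2\rho\log\frac{e|Z|}\rho\le6\Nmin\log\frac{2eN}{\Nmin}\le15\Nmin\log\frac{2N}{\Nmin}.
\]
The third inequality is immediate if $\rho\ge\Nmin$. Otherwise it follows because $\rho\log(e|Z|/\rho)$ increases on $(0,|Z|]$. The better of the two choices proves the claim.

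\emph{Conclusion.} Set $U(z_j)=\exp(u_{j-1}+H(z_j))$ for $z_j\in X$ and $V(z_j)=\exp(v_{j-1}-H(z_j))$ for $z_j\in Y$. For $i\le\ell<j$, monotonicity gives
\[
u_{j-1}+v_{i-1}\ \ge\ \log w_\ell\ \ge\ u_{i-1}+v_{j-1}.
\]
With \eqref{eq:height}, the matrix $\sigma=U\otimes V$ therefore satisfies $\sigma\ge e\,w_\ell\ge2w_\ell$ on $F(Z_\ell)$ and $\sigma(B(Z_\ell))\le w_\ell$. Lemma~\ref{lem:criteria}(ii), Lemma~\ref{lem:reduction} and \eqref{eq:descent} give
\[
\dot g_\eps(y^+)-\dot g_\eps(y^-)\le-v_{|Z|-1}+H(y^-)-H(y^+)\le\Lambda+\eta .
\]
Hence $L_g\le\Lambda+\eta$.

\paragraph{Lower Bound}
We may assume that $\Lambda>0$. Let $W_1\subset\dots\subset W_{2k}$ attain it. Put $W_0=\emptyset$, $W_{2k+1}=Z$ and $\delta_i=|d(W_i)|$, so that $\delta_0=\delta_{2k+1}=0$. For $0\le i\le2k$, the set $W_{i+1}\setminus W_i$ has excess $(-1)^i(\delta_i+\delta_{i+1})$. Let $C_i$ be its part in $Y$ if $i$ is even and its part in $X$ if $i$ is odd, and let $C_i'$ be the other part. The mass of $C_i$ exceeds that of $C_i'$ by $\delta_i+\delta_{i+1}>0$. In particular, $C_i$ is non-empty.

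Define $\pi^0$ by exchanging mass $\delta_i$ between $C_{i-1}$ and $C_i$ for $1\le i\le2k$, and by exchanging the whole mass of each non-empty $C_i'$ with $C_i$. Within each of these rectangles, distribute the mass proportionally to $\mu\otimes\nu$. Then $\pi^0\in\Pi(\mu,\nu)$, and its support is connected.

The non-empty groups $C_i$, $C_i'$ and the rectangles joining them form a tree. The function $\log(\pi^0/(\mu\otimes\nu))$ is constant on each rectangle. Solving along the tree, we can write it on the support as $\bar a\oplus\bar b$, with $\bar a$ and $\bar b$ constant on each group. Let $\bar b_i$ be the value of $\bar b$ on $C_i$ for even $i$. Comparing the rectangles that join $C_{2i-1}$ to $C_{2i-2}$ and to $C_{2i}$ gives
\[
\bar b_{2i-2}-\bar b_{2i}=\log\frac{\delta_{2i-1}}{\nu(C_{2i-2})}-\log\frac{\delta_{2i}}{\nu(C_{2i})}.
\]
Lemma~\ref{lem:realization} applies with $a=\bar a+\log\mu$ and $b=\bar b+\log\nu$. Let $y^+$ be a heaviest point of $C_0$ and let $y^-$ be any point of $C_{2k}$. Summing over $i$, we find
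\[
L_g\ge b(y^+)-b(y^-)=\Lambda+\log\frac{\nu(y^+)}{\nu(C_0)}-\log\frac{\nu(y^-)}{\nu(C_{2k})}\ge\Lambda-\log n .
\]
This completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:classes}}
Consider an alternating chain with $k\ge1$, and put $W_0=\emptyset$. Each set $W_{2i}\setminus W_{2i-1}$ meets $X$, and each set $W_{2i-1}\setminus W_{2i-2}$ contains $\nu$-mass at least $d(W_{2i-1})$. Hence $k\le\Nmin$ and $\sum_id(W_{2i-1})\le1$. By concavity,
\begin{equation}\label{eq:peaks}
\sum_{i=1}^k\log d(W_{2i-1})\le-k\log k .
\end{equation}

(i) By \eqref{eq:peaks}, the value of the chain is at most $k\log(1+\frac1{k\Delta})$. This expression increases with $k$, so Theorem~\ref{thm:general} gives the claim.

(ii) Every atom has mass at most $\tau=\kappa/\Nmin$. Starting from $W=\emptyset$, enlarge $W$ in rounds of three steps:
\begin{enumerate}
\item Add points of $Y$ until $d(W)\ge2\tau$, and record $W$.
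\item Add points of $X$ until $d(W)<0$.
\item Add points of $Y$ as long as $d(W)$ can be kept negative, and record $W$.
\end{enumerate}
A round ends with $0<-d(W)\le\min\{\max\mu,\max\nu\}\le\kappa/N\le\tau$. Step~1 uses $\nu$-mass less than $4\tau$, and step~3 uses less than $\tau$. Step~2 is possible whenever some point of $Y$ is still unused. So at least $\lfloor1/(5\tau)\rfloor$ rounds can be completed, and the recorded sets form an alternating chain. For $\Nmin\ge5\kappa$ we obtain
\[
\Lambda\ge\frac{\Nmin}{10\kappa}\log\frac{2N}{\Nmin}\ge\frac\eta{150\kappa}.
\]
Moreover, $\log n\le(1+\log_2\Nmin)\log(2N/\Nmin)\le\Lambda/2$ once $\Nmin$ is large in terms of $\kappa$. Now apply Theorem~\ref{thm:general}.

(iii) Below, ``likely'' means with probability tending to one. Since $\Pr[\nu(y)\le t]\le Nt$, it is likely that $\min\nu\ge N^{-3}$, and we work on this event. By Theorem~\ref{thm:general}, \eqref{eq:reference} and symmetry, it suffices to show that likely
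\[
\big(\tfrac1{48}-o(1)\big)N\log N\le\Lambda\le\big(2.8+o(1)\big)N\log N .
\]

For the upper bound, fix an ordering of $X$ and one of $Y$. Consider the chains whose members meet both $X$ and $Y$ in initial segments. The partial sums of $\mu$ in $(0,1)$ are distributed as the order statistics of independent uniform variables $\xi_1,\dots,\xi_{N-1}$. Let $r_j$ be the distance from $\xi_j$ to the largest partial sum of $\nu$ below it, with $0$ counted as a partial sum. Put $\zeta_j=\max\{0,-\log(Nr_j)\}$. Given $\nu$, the $\zeta_j$ are independent and satisfy $\Pr[\zeta_j>t]\le e^{-t}$, so $\mathbb E\,e^{3\zeta_j/4}\le4$.

The masses $\mu(W_{2i}\cap X)$ of a chain are distinct and positive. If such a mass equals $\xi_j$, then $|d(W_{2i})|\ge r_j$. If it equals $1$, then $|d(W_{2i})|\ge\min\nu$. By \eqref{eq:peaks}, the value of the chain is at most
\[
k\log\frac Nk+\sum_j\zeta_j+\log\frac1{N\min\nu}\ \le\ N+\sum_j\zeta_j+2\log N .
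\]
Markov's inequality gives $\Pr[\sum_j\zeta_j>2.8\,N\log N]\le4^NN^{-2.1N}$. Every chain belongs to one of the $(N!)^2\le N^{2N}$ pairs of orderings, so a union bound proves the upper estimate.

For the lower bound, note that the numbers $N\mu(x)$ are distributed as independent standard exponential variables divided by their mean. By the Dvoretzky--Kiefer--Wolfowitz and Chebyshev inequalities, their empirical distribution function is likely within $O(N^{-2/5})$ of $1-e^{-t}$, uniformly on $[1,2]$. The same holds for $\nu$. Divide $(1,2]$ into half-open intervals of length $h=1/(2\lfloor N^{1/3}\rfloor)$. As $e^{-2}>\frac18$, it is likely that every interval contains at least $hN/8$ of the numbers $N\mu(x)$ and at least $hN/8$ of the numbers $N\nu(y)$.

Group the intervals into $1/(2h)$ adjacent pairs. In each, match points of $X$ from the upper interval with points of $Y$ from the lower one, and vice versa. This produces disjoint sets $\{x,y\}$. At least $N/16$ of them have $Nd\in(-2h,0)$, and at least $N/16$ have $Nd\in(0,2h)$. Starting from $W=\emptyset$, add a set of the first kind if $Nd(W)>-2h$, and one of the second kind otherwise. This can be done $\lfloor N/16\rfloor$ times, and $Nd(W)\in(-4h,0)$ after each addition. If $y$ is always added before $x$, the intermediate sets have $Nd\ge1-4h$. For large $N$ all these sets form an alternating chain, and so
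\[
\Lambda\ge\Big\lfloor\frac N{16}\Big\rfloor\log\frac{1-4h}{4h}=\Big(\frac1{48}-o(1)\Big)N\log N .
\]
This proves (iii).\qed

\end{document}
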